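# Replacing singular gains by controller states: existence of autonomous fixed-time controllers with predefined upper bound for the settling time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a nonlinear plant admits a continuous autonomous controller whose Upper Bound of the Settling Time (*UBST*) is chosen in advance. No normal form is assumed. Suppose that the plant is locally finite-time stabilizable, with a settling time continuous at the origin, and that time-varying state feedbacks vanishing at the origin can bring every ball arbitrarily close to the origin within time $T$. We prove that every $T_c>2T$ is the least *UBST* of a closed loop whose controller is continuous, autonomous and has one scalar state. Convex input constraints and bounded disturbances whose effect vanishes at the equilibrium are allowed. For output feedback, two states suffice under small-time norm observability. Consequently, if such a plant has a prescribed-time controller with singular gains for every deadline, it also has an autonomous one for every deadline. For disturbance-free plants we obtain a necessary and sufficient condition for fixed-time stabilizability by dynamic state feedback and, under observability assumptions, a separation principle. Two examples show that the controller state cannot be removed and that the factor 2 cannot be lowered.

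## 1. Introduction

Control under time constraints has developed along two lines. The first uses autonomous feedback to obtain fixed-time stability, that is, a settling time bounded independently of the initial condition (Andrieu et al., 2008; Polyakov, 2012). The second uses time-varying gains that become singular at a prescribed time (Song et al., 2017; Krishnamurthy et al., 2020; Zhou & Shi, 2021). Aldana-López et al. (2021) derived both kinds of system from one time-scale transformation, and gave conditions under which a parameter $T_c$ is the least Upper Bound of the Settling Time (*UBST*).

That transformation multiplies the whole vector field by a scalar, as do the later ones of Ozaslan and Jovanović (2024) and Garg (2026). A feedback can rarely do this, since it has no authority over the drift. Two questions therefore remain. Which plants admit an autonomous controller with predefined *UBST*? Can a singular gain achieve a deadline that such a controller cannot?

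The second question matters because singular gains are fragile under measurement noise (Aldana-López et al., 2023). Under a linear growth bound, exact convergence requires a gain with divergent integral (Abdel Aal et al., 2026), and freezing the gain leaves a terminal error (Xie & Zhou, 2026). The singularity has been avoided for linear plants and normal forms, by reaching the origin before it occurs (Gómez-Gutiérrez, 2020; Orlov, 2022), by delays (Zhou et al., 2022), or by feeding back the initial state (Polyakov & Krstic, 2023). For general plants, the closest results known to us are those of Coron (1994, 1995), which are local and use periodic feedback.

**Contributions:** We answer both questions for plants without any special structure.

- Theorem 3.3 combines a local finite-time stabilizer and semiglobal, approximate, time-varying steering laws into one global, exact, autonomous controller. Its order is one for state feedback, and two for output feedback under small-time norm observability.
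- Corollary 3.4 removes the singularity from prescribed-time designs that are available for every deadline. The result is autonomous under a local finite-time stabilizability condition, and periodic if the original input tends to zero.
- Theorem 3.7 characterizes fixed-time stabilizability of disturbance-free plants by an open-loop condition and a local one. It covers state feedback and, under two observability assumptions, output feedback. If the plant is $C^2$, zero is an interior input and the linearization is controllable and observable, the best *UBST* lies between an open-loop steering time and twice that time.
- Propositions 4.3 and 4.4 show that the order one and the factor 2 are optimal.

Several ingredients have precedents. Running through a list of controllers with a scalar parameter goes back to Mårtensson (1985), and Ochoa et al. (2024) treat a singular gain as a state. Local and global controllers were united, by hybrid feedback among other means, by Prieur (2001) and Prieur and Teel (2011). Norm estimators were used for global output feedback by Praly and Astolfi (2005). Continuous families of controls, and an observation phase followed by a control phase, come from Coron (1994, 1995). What we add is a continuous autonomous clock that, from any initial state, wastes at most one steering law and then returns to zero.

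**Notation:** $\mathcal B_r$ is the closed Euclidean ball of radius $r$ about the origin. For $s\in\mathbb R$, $s^\pm=\max\{\pm s,0\}$ and $\operatorname{sat}(s)=\min\{1,s^+\}$. A function of $(t,\cdot)$ is *piecewise continuous* if its time interval splits into finitely many subintervals, on the closure of each of which it extends to a jointly continuous function. The infimum of the empty set is $+\infty$.

## 2. Preliminaries

Consider the plant $\Sigma$ given by

$$\dot x=f(x,u,d),\qquad y=h(x),\tag{1}$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^{n_y}$. The input takes values in a closed convex set $U\subseteq\mathbb R^m$ containing $0$. The disturbance $d$ is measurable, with values in a compact set. The map $f$ is continuous and is locally Lipschitz in $(x,u)$, uniformly in $d$. The map $h$ is locally Lipschitz. We assume $f(0,0,d)=0$ and $h(0)=0$. State feedback is the case $y=x$.

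Closed-loop solutions are taken in the Carathéodory sense and need not be unique. Every statement about them refers to all maximal solutions and all disturbances, and stability is uniform with respect to both.

**Definition 2.1** (Fixed-time stabilization). An *autonomous controller of order $q$* is a system $\dot\zeta=N(\zeta,y)$, $u=K(\zeta,y)\in U$, with $\zeta\in\mathbb R^q$, where $N$ and $K$ are continuous and vanish at the origin. The closed loop is *fixed-time stable* with *UBST* $T$ if $(x,\zeta)=0$ is stable and every solution exists for all $t\ge0$ and is zero for $t\ge T$.

For a *periodic* controller, $N$ and $K$ also depend continuously and periodically on $t$, and these properties are required uniformly in the initial time.

### 2.1. Local time and steering time

**Definition 2.2** (Local time). A *local stabilizer with bound $\delta>0$* is a continuous $\kappa:\mathbb R^{n_y}\to U$, with $\kappa(0)=0$, such that under $u=\kappa(y)$ the origin is stable and all solutions starting in some neighborhood of it vanish for $t\ge\delta$. The infimum of such $\delta$ is $T_{\rm loc}$. Allowing periodic $\kappa(t,y)$, uniformly in the initial time, defines $T_{\rm loc}^{\rm per}$.

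Thus $T_{\rm loc}=0$ whenever some feedback gives local finite-time stability with a settling time continuous at the origin.

**Definition 2.3** (Steering time). A *steering law* is a piecewise continuous $k:[0,\theta]\times\mathbb R^{n_y}\to U$ that is locally Lipschitz in $y$, uniformly in $t$, and satisfies $k(t,0)=0$. It *steers* $\mathcal B_R$ into $\mathcal B_r$ if the solutions with $x(0)\in\mathcal B_R$ exist on $[0,\theta]$, remain in one bounded set and end in $\mathcal B_r$. The time $T_{\rm st}$ is the infimum of those $T$ such that, for all $R,r>0$, some law of duration at most $T$ steers $\mathcal B_R$ into $\mathcal B_r$.

The laws for different radii may be unrelated, and none of them has to stabilize the plant.

We write $\Sigma^q$ for $\Sigma$ augmented by $\dot\xi=v\in\mathbb R^q$, with input $(u,v)$ and output $(y,\xi)$. Feedbacks for $\Sigma^q$ are dynamic feedbacks for $\Sigma$.

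### 2.2. Norm observability

The following assumption is an integral form of a notion of Hespanha et al. (2005).

**Assumption 2.4.** There is a continuous $\rho:\mathbb R^{n_y}\times U\to[0,\infty)$ with $\rho(0,0)=0$ such that, for every $\theta>0$, some $\gamma_\theta\in\mathcal K_\infty$ satisfies

$$\|x(t)\|\le\gamma_\theta\Big(\int_{t-\theta}^t\rho(y,u)\,ds\Big)$$

along every solution of (1) defined on $[t-\theta,t]$.

Since $\|x(t)\|\le\int_{t-\theta}^t(\|x\|/\theta+\|\dot x\|)\,ds$, the assumption always holds when $y=x$. For the same reason, it passes from $\Sigma$ to $\Sigma^q$.

## 3. Main Results

### 3.1. Exact steering and a measure of the state

The first lemma makes a steering law exact, and makes it agree with the local stabilizer near the origin.

**Lemma 3.1.** *Let $\kappa$ be a local stabilizer with bound $\delta$, let $\tau>T_{\rm st}+\delta$ and let $R>0$. There are a continuous $k:[0,\tau]\times\mathbb R^{n_y}\to U$ and constants $\eta\in(0,\tau/2]$ and $E,M>0$ such that:*

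1. *$k(s,y)=\kappa(y)$ if $s\le\eta$, if $s=\tau$, or if $\|y\|\le E$;*
2. *under $u=k(s,y)$, every solution starting in $\mathcal B_R$ at a time $s_0\in[0,\eta]$ stays in $\mathcal B_M$ and vanishes at $s=\tau$.*

*Proof.* Take $r$ such that, under $\kappa$, the solutions from $\mathcal B_{2r}$ stay in $\mathcal B_1$ and vanish after time $\delta$. Let $k^0$ steer $\mathcal B_{R+1}$ into $\mathcal B_r$ in a time $\theta<\tau-\delta$. Let $a:[0,\theta]\to[0,1]$ be continuous, zero at the endpoints and at the discontinuities of $k^0$, and equal to 1 outside a set of measure $E$. Define the continuous feedback

$$k^1=\chi k^0+(1-\chi)\kappa,\qquad \chi(s,y)=a(s)\operatorname{sat}(\|y\|/E-1).$$

Since $k^0(s,0)=\kappa(0)=0$, for each $L$ the integral $\int_0^\theta\sup_{\|y\|\le L}\|k^1-k^0\|\,ds$ tends to zero with $E$. The closed loop with $k^0$ is Lipschitz on bounded sets. By Gronwall's inequality, for small $E$ all solutions under $k^1$ from $\mathcal B_{R+1}$ remain in one bounded set and end in $\mathcal B_{2r}$.

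Choose $\eta\le\min\{\tau/2,\tau-\delta-\theta\}$ so small that, under $\kappa$, the solutions from $\mathcal B_R$ stay in $\mathcal B_{R+1}$ for time $\eta$. Set $k(s,\cdot)=k^1(s-\eta,\cdot)$ on $[\eta,\eta+\theta]$, and $k=\kappa$ elsewhere. ∎

The controller also needs a signal $w$ that measures the size of $x$. If $y=x$, we take $w=\|x\|$ and use $\rho(x,u)=\max_d\|f(x,u,d)\|$ from now on. Otherwise $w$ is the state of the filter

$$\dot w=\rho(y,u)-\phi(w).\tag{2}$$

**Lemma 3.2.** *Under Assumption 2.4, for every $\varepsilon>0$ there is a continuous odd $\phi$ such that, in both cases:*

1. *$\frac{d}{dt}|w|\le\rho(y,u)$. If $w$ is negative, it increases and reaches zero within time $\varepsilon$. Once nonnegative, it remains so. If $x=0$ and $u=0$ on an interval of length $\varepsilon$, then $w=0$ at its end.*
2. *If $w$ is bounded on $[0,t^*)$ with $t^*<\infty$, then so is $x$.*
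3. *For all $\theta,b,r>0$ there are $R,e>0$ such that, if $w(0)\ge0$ and $t\ge\theta$,*
$$w(t)\le b\ \Rightarrow\ \|x(t)\|\le R,\qquad\quad w(t)\le e\ \Rightarrow\ \|x(t)\|\le r.$$

*Proof.* The case $w=\|x\|$ is immediate. For the filter, put $\vartheta_i=2^{-i}\varepsilon/6$ for $i\ge1$. Choose $c_i>0$ with $c_{i+1}\le c_i/4$ and $\gamma_{\vartheta_i}(c_i)\le1/i$. The step function equal to $c_i/(2\vartheta_i)$ on $(c_{i+1},c_i]$ is nondecreasing and tends to zero at $0$. Lowering it slightly after each jump gives a continuous nondecreasing $\phi$ on $[0,c_1]$ with

$$\vartheta_i\phi(c_i)\le c_i/2,\qquad \vartheta_i\le\int_{c_{i+1}}^{c_i}\frac{ds}{\phi(s)}\le3\vartheta_i .$$

Extend $\phi$ to an odd, continuous, nondecreasing function with $\int_0^\infty ds/\phi(s)\le\varepsilon$. Item 1 follows from (2). If $w$ is bounded on $[0,t^*)$, then $\int_0^{t^*}\rho\,ds<\infty$, and Assumption 2.4 with $\theta=t^*/2$ gives item 2.

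For item 3, note that $\dot w\ge-\phi(w)$. Suppose that $w(t)\le b<b'$ and $0<\vartheta\le\min\{t,\int_b^{b'}ds/\phi(s)\}$. Then $0\le w\le b'$ on $[t-\vartheta,t]$. Integrating (2) gives

$$\|x(t)\|\le\gamma_\vartheta\big(b+\vartheta\phi(b')\big).$$

Taking $b'=b+1$ and a small $\vartheta$ proves the first implication. Taking $(b,b',\vartheta)=(c_{i+1},c_i,\vartheta_i)$ gives $\|x(t)\|\le1/i$, which proves the second for large $i$. ∎

### 3.2. Autonomous controllers with predefined least *UBST*

**Theorem 3.3** (From semiglobal steering to global fixed-time stability). *Under Assumption 2.4, let*

$$T_c>2T_{\rm st}+3T_{\rm loc}.$$

*Then there is an autonomous controller for which the closed loop is fixed-time stable with $T_c$ as its least UBST. Its order is one if $y=x$, and two otherwise. The same statement holds for periodic controllers, with $T_{\rm loc}^{\rm per}$ in place of $T_{\rm loc}$.*

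The controller has a clock $z$, whose axis is divided into slots carrying stronger and stronger steering laws. The clock rushes through slots that are too weak for the current state, runs at unit speed through an adequate one, and returns to zero once the state is small.

*Proof.* Choose a local stabilizer $\kappa$ with bound $\delta$, and numbers $\tau>T_{\rm st}+\delta$ and $\varepsilon>0$, such that

$$2\tau+\delta+5\varepsilon\le T_c.\tag{3}$$

Let $w$ be as in Lemma 3.2. Put $\theta_j=\varepsilon/(j+1)$ for $j\ge0$, $J_0=(-\infty,\tau]$, and $J_j=[j\tau,(j+1)\tau]$ for $j\ge1$.

*Construction.* Start with $b_0=2$. Given $b_j$, let $R_j$ be the radius from Lemma 3.2(3) for $\theta_j$ and $b_j$. Let $k_j,\eta_j,E_j,M_j$ be given by Lemma 3.1 for $R_j$. Let $P_j$ be the maximum of $\rho\big(h(x),k_j(s,h(x))\big)$ over $x\in\mathcal B_{M_j}$ and $s\in[0,\tau]$. Set

$$b_j'=b_j+\tau P_j+2+2\tau,\qquad b_{j+1}=b_j'+2\tau .$$

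For $z\ge0$, let $b(z)$ interpolate linearly the values $b(j\tau)=b_j$ and $b(j\tau+\eta_j)=b_j'$. For $z\le0$, let $b(z)=2+(2+2/\tau)z$. Every slope of $b$ is at least 2.

Define $K(z,y)=k_j(z-j\tau,y)$ for $z\in[j\tau,(j+1)\tau]$, and $K(z,y)=\kappa(y)$ for $z\le0$. By Lemma 3.1(1), $K$ is continuous.

Choose $r_j>0$ such that, under $\kappa$, the solutions from $\mathcal B_{r_j}$ vanish after time $\delta$ and always satisfy

$$\|y\|<\min\{E_0,\dots,E_{j+1}\},\qquad \delta\,\rho(y,\kappa(y))\le\tfrac12.\tag{4}$$

Let $e_j\le1/2$ be the threshold from Lemma 3.2(3) for $\theta_j$ and $r_j$. Choose a continuous $e:\mathbb R\to(0,\infty)$ with $e\le e_j$ on $J_j$. Write

$$g=w-b(z),\qquad\sigma=\operatorname{sat}(1+g),\qquad\beta=\operatorname{sat}\Big(\frac{2w}{e(z)}-1\Big),\qquad\psi(s)=\pi\sqrt s\,(1+s),$$

and note that $\int_0^\infty ds/\psi(s)=1$. The controller consists of the filter (2), when it is needed, and

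$$u=K(z,y),\qquad
\dot z=\beta\Big[1+\sigma\Big(\rho(y,u)+\frac{1+g^2}{\varepsilon}\Big)\Big]-(1-\beta)\frac{\psi(z^+)}{\varepsilon}+\frac{\psi(z^-)}{T_c}.\tag{5}$$

It is continuous and vanishes at the origin. We use three properties of (5).

- **(P1)** If $z<0$, then $\dot z\ge\psi(z^-)/T_c$. Hence $z$ is bounded below, the set $\{z\ge0\}$ is forward invariant, and it is reached within time $T_c$.
- **(P2)** If $z\ge0$ and $g\le-1$, then $\dot z\le1$, with equality when $\beta=1$. This applies in particular if $z\ge0$ and $w\le1$.
- **(P3)** If $w\ge e(z)$, then $\beta=1$ and $\dot z\ge1$. If also $g\ge0$, then
$$\dot g\le\rho-2\dot z\le-\dot z-\frac{1+g^2}{\varepsilon}\le-\frac{2(1+g^2)}{\varepsilon}.$$

While $w<0$ we have $\beta=0$, so $|z|$ and $|w|$ do not increase, and $x$ is bounded by Lemma 3.2(2). The solution therefore exists until $w\ge0$, which takes time at most $\varepsilon$. In Steps 1–5, time is counted from that moment.

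*Step 1. If $x(t_1)=0$, then the solution exists for all time, and $x=w=z^+=0$ from $t_1+2\varepsilon$ on.*

Near $y=0$ we have $K=\kappa$, locally uniformly in $z$. Stability under $\kappa$ thus keeps $x$ at zero, and $u=0$. Then $w$ does not increase, so (P2) gives $\dot z\le1$ for large $z$, and there is no finite escape. After time $\varepsilon$ we have $w=0$ and $\beta=0$. After a further $\varepsilon$ we have $z^+=0$.

*Step 2. If $t\ge\theta_j$, $z(t)\in J_j$ and $w(t)\le e(z(t))$, then the solution exists up to $t+\delta$, and $x(t+\delta)=0$.*

We have $x(t)\in\mathcal B_{r_j}$. On $[t,t+\delta]$, as long as $u=\kappa(y)$, the bounds (4) hold and $w\le1$. By (P2),

$$z\le(j+1)\tau+\delta<(j+2)\tau .$$

This strict inequality and the first one in (4) imply that $u=\kappa(y)$ persists. It therefore holds on the whole interval, which proves the claim.

*Step 3. If $t\ge\theta_j$, $z(t)=j\tau$ and $g(t)\le0$, then the solution exists until $x$ vanishes, which happens by time $t+\tau+\delta$.*

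Since $w(t)\le b_j$, we have $x(t)\in\mathcal B_{R_j}$. Follow the solution until $z=(j+1)\tau$. As long as $w>e(z)$ we have $\dot z\ge1$. So if $w\le e(z)$ occurs on the way, it occurs by time $t+\tau$, and Step 2 applies. Assume that it does not occur.

The clock crosses $[j\tau,j\tau+\eta_j]$ in some time $\eta'\le\eta_j$, during which $u=\kappa(y)$. Up to a time shift, $x$ is thus a solution from Lemma 3.1(2) with $s_0=\eta_j-\eta'$. It remains such a solution afterwards for as long as $\dot z=1$.

During all this time $w\le b_j+\tau P_j$. Hence $g\le-2$ once $z\ge j\tau+\eta_j$, and by (P2) the equality $\dot z=1$ persists. All variables are bounded, so the clock reaches $(j+1)\tau$. At that moment $x=0$.

*Step 4. Every solution exists for all time.*

Suppose that the maximal interval is $[0,t^*)$ with $t^*<\infty$.

Assume first that $z$ is bounded, and let $c\ge1$ bound $|b(z)|$. By (P3), $g$ does not increase while $w\ge c$, so $w\le\max\{w(0),c\}+2c$. Then $x$ is bounded by Lemma 3.2(2), a contradiction. Hence $z$ is unbounded above.

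Once $z\ge0$, the inequality $g\ge0$ implies $w\ge2>e(z)$. By (P3), $g+z$ does not increase while $g>0$, and $\{g\le0\}$ is forward invariant. Since $z$ is unbounded, $g\le0$ from some time on. The first times at which $z=j\tau$ tend to $t^*>0$, whereas $\theta_j\to0$. Step 3 thus applies for large $j$, and Step 1 gives $t^*=\infty$, a contradiction.

*Step 5. $T_c$ is an UBST.*

If $w\le e(z)$ at some time in $[\varepsilon,2\varepsilon+\tau]$, Step 2 gives $x=0$ by time $2\varepsilon+\tau+\delta$.

Otherwise (P3) holds throughout that interval. Since $\frac\varepsilon2\int_0^\infty dg/(1+g^2)<\varepsilon$, we have $g\le0$ on $[2\varepsilon,2\varepsilon+\tau]$. As $w\ge0$, this forces $b(z)\ge0$ and hence $z\ge-\tau$. The clock therefore equals $j\tau$, for some $j\ge0$, at some time in the latter interval. Step 3 gives $x=0$ by time $2\varepsilon+2\tau+\delta$.

Add the initial $\varepsilon$ and the $2\varepsilon$ of Step 1. By (3) and (P1), the whole state is zero from the original time $T_c$ on.

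*Step 6. The origin is stable, and no smaller UBST exists.*

Near the origin, $\beta=0$ and $u=\kappa(y)$. There $|z|$ does not increase, $x$ is a solution under $\kappa$, and $|w(t)|\le|w(0)|+\int_0^\delta\rho\,ds$. This proves stability. The solution with $x=w=0$ and $z(0)<0$ has settling time $T_c\int_0^{|z(0)|}ds/\psi(s)$, which tends to $T_c$ as $z(0)\to-\infty$.

Finally, suppose that $\kappa$ is periodic. Replace $\kappa(y)$ by $\kappa(t,y)$ wherever it occurs, including inside the $k_j$, where $t$ is the real time and not the clock. All constants in Lemma 3.1 and above can be chosen independently of the initial time, and the proof is unchanged. ∎

**Remark 1.** The last two terms of (5) are autonomous scalar systems of the class studied by Aldana-López et al. (2021). The least *UBST* refers to the whole closed loop, and Step 6 approaches it through the initial state of the controller. The plant may settle earlier. The input is bounded on bounded sets of closed-loop states, but not necessarily on the whole space.

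### 3.3. Removing singular time-varying gains

A *prescribed-time controller with deadline $T$* is a continuous $k:[0,T)\times\mathbb R^{n_y}\to U$ with two properties. Its restriction to each $[0,\theta]$, $\theta<T$, is a steering law. For every $R$, the solutions with $x(0)\in\mathcal B_R$ exist on $[0,T)$, remain in one bounded set and tend to zero uniformly as $t\to T$. No bound is imposed on its gain.

We say that its *input vanishes* if $u(t)\to0$ as $t\to T$, uniformly for $x(0)\in\mathcal B_1$. Dynamic designs of a fixed order $q$ are included by applying these notions to $\Sigma^q$.

**Corollary 3.4** (Removal of the singularity). *Let Assumption 2.4 hold, and suppose that $\Sigma$ has a prescribed-time controller for every deadline. Let $T_c>0$.*

1. *If $T_{\rm loc}=0$, an autonomous controller gives fixed-time stability with least UBST $T_c$.*
2. *If the inputs of the prescribed-time controllers vanish, a periodic controller does so, with no assumption on $T_{\rm loc}$.*

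*In both cases the order is one if $y=x$, and two otherwise.*

*Proof.* Stopping a prescribed-time controller shortly before its deadline gives $T_{\rm st}=0$. Item 1 follows from Theorem 3.3. For item 2 it suffices to show that $T^{\rm per}_{\rm loc}=0$.

Fix a deadline $T$. Choose a continuous $c:[0,T)\to(0,\infty)$, tending to zero at $T$, that bounds $\|u(t)\|$ along all solutions from $\mathcal B_1$. Let $\kappa(t,y)$ be the radial projection of $k(t,y)$ onto $\mathcal B_{c(t)}$. This leaves those solutions unchanged. Put $\kappa(T,\cdot)=0$ and $\kappa(t,\cdot)=(1+t/T)\kappa(0,\cdot)$ on $[-T,0]$, and extend with period $2T$. The result is continuous and takes values in $U$.

For every $\eta>0$, $\kappa$ is locally Lipschitz in $y$ on $[-T,T-\eta]$. On $[T-\eta,T]$, a solution near the origin moves by $O(\eta)$. Hence a solution starting close enough to the origin, at any time, stays close until the end of the current period and throughout the next one. At phase $0$ of that next period it lies in $\mathcal B_1$. It therefore vanishes at phase $T$, and it remains zero. So $\kappa$ is a periodic local stabilizer with bound $4T$, and $T$ is arbitrary. ∎

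**Remark 2.** A local hypothesis is unavoidable in item 1: an autonomous controller of order $q$ with *UBST* $T_c$ is itself a local stabilizer for $\Sigma^q$ with bound $T_c$. The corollary does not cover the rejection of persistent disturbances of unknown size, because (1) assumes $f(0,0,d)=0$ and a compact disturbance set.

### 3.4. A necessary and sufficient condition

In this subsection there is no disturbance. Let $T_{\rm opt}$ be the infimum of the *UBST*s of all autonomous controllers of all orders, and let $T^*_{\rm loc}=\inf_qT_{\rm loc}(\Sigma^q)$.

The *open-loop time* $T_{\rm ol}$ is the infimum of those $T$ with the following property. For all $R,r>0$ there are $\theta\le T$ and a piecewise continuous $v:[0,\theta]\times\mathcal B_R\to U$, with $v(t,0)=0$, such that the input $v(\cdot,x_0)$ takes each $x_0\in\mathcal B_R$ into $\mathcal B_r$ at time $\theta$. This time does not depend on the output.

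**Assumption 3.5.** With $u=0$, distinct initial states give distinct outputs on every interval $[0,\theta]$, $\theta>0$, on which both solutions exist.

Like Assumption 2.4, this is automatic when $y=x$.

**Lemma 3.6.** *Under Assumption 3.5, $T_{\rm st}(\Sigma^q)\le T_{\rm ol}$ for every $q\ge2n+1$.*

*Proof.* Fix $R,r>0$ and $T>T_{\rm ol}$. Take $\vartheta>0$ so small that, with $u=0$, solutions from $\mathcal B_{R+1}$ move by at most 1 in time $\vartheta$. Let $F(x_0)$ be their position at that time. Let $v$ take $\mathcal B_{R+2}$ into $\mathcal B_{r/8}$ in time $\theta\le T$, and put $\tilde v(t,x_0)=v(t,F(x_0))$ for $x_0\in\mathcal B_{R+1}$.

By uniform continuity and Gronwall's inequality, there is $\eta>0$ with the following property. Every convex combination of inputs $\tilde v(\cdot,x')$ with $\|x'-x_0\|<\eta$ takes $F(x_0)$ into $\mathcal B_{r/4}$, within a fixed bounded set.

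For a continuous matrix $P(t)$ with $N$ rows, let $\mu(x_0)=\int_0^\vartheta P(t)y(t)\,dt$, where $y$ is the output from $x_0$ with $u=0$. The map $\mu$ is Lipschitz on $\mathcal B_{R+1}$, and $\mu(0)=0$. By Assumption 3.5 and compactness, some $P$ makes $\mu$ separate all pairs of points at distance at least $\eta$.

If $N>2n+1$, the normalized differences of the values of $\mu$ at these pairs form a Lipschitz image of a subset of $\mathbb R^{2n}$ in a sphere of dimension greater than $2n$. They therefore miss a direction, and projecting along it lowers $N$ while preserving the separation. Repeating this, and adding zero rows if necessary, we may take $N=q$. By compactness, there is $\lambda>0$ such that

$$\|\mu(x')-\mu(x_0)\|\le\lambda\ \Rightarrow\ \|x'-x_0\|<\eta .$$

Choose finitely many $x^i\in\mathcal B_{R+1}$ whose images are $\lambda/8$-dense in $\mu(\mathcal B_{R+1})$. Set $\alpha_i(\xi)=\operatorname{sat}(2-4\|\xi-\mu(x^i)\|/\lambda)$ and

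$$k(t,\xi)=\operatorname{sat}(2\|\xi\|/\lambda)\,\frac{\sum_i\alpha_i(\xi)\,\tilde v(t,x^i)}{\max\{1,\sum_i\alpha_i(\xi)\}} .$$

Suppose that $\|\xi-\mu(x_0)\|\le\lambda/8$. Then some $\alpha_i$ equals 1, and $\alpha_i>0$ implies $\|x^i-x_0\|<\eta$. If the first factor is less than 1, then $\|x_0\|<\eta$, and $\tilde v(\cdot,0)=0$ is one of the permitted inputs. So $k(\cdot,\xi)$ is a convex combination of the required kind.

The steering law for $\Sigma^q$ has four phases.

1. For time $\vartheta$, apply $u=0$ and $\dot\xi=-\Lambda\xi$, with $\Lambda$ so large that $\xi$ ends in $\mathcal B_{\lambda/8}$. Call the resulting plant state $x_0$.
2. For time $\vartheta$, apply $u=0$ and $\dot\xi=Py$.
3. For time $\theta$, apply $u=k(\cdot,\xi)$ and $\dot\xi=0$.
4. For a time at most $\vartheta$, so short that $x$ stays in $\mathcal B_{r/2}$, apply $u=0$ and bring $\xi$ into $\mathcal B_{r/2}$ with a high linear gain.

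The total duration is at most $T+3\vartheta$, and $\vartheta$ is arbitrarily small. ∎

**Theorem 3.7** (Characterization of fixed-time stabilizability). *For a disturbance-free plant satisfying Assumptions 2.4 and 3.5, and in particular for state feedback,*

$$\max\{T_{\rm ol},T^*_{\rm loc}\}\ \le\ T_{\rm opt}\ \le\ 2T_{\rm ol}+3T^*_{\rm loc}.$$

*Hence a fixed-time stabilizing autonomous controller exists if and only if $T_{\rm ol}$ and $T_{\rm loc}^*$ are finite. Every $T_c>0$ is the least UBST of such a controller if and only if both are zero.*

*Proof.* The time $T_{\rm loc}(\Sigma^q)$ does not increase with $q$, since an extra state can be stabilized by $\dot\xi=-|\xi|^{1/2}\operatorname{sign}\xi$. Given $T_c>2T_{\rm ol}+3T^*_{\rm loc}$, Lemma 3.6 therefore allows us to apply Theorem 3.3 to $\Sigma^q$ for large $q$. This gives a controller with least *UBST* $T_c$.

Conversely, let a controller of order $q$ have *UBST* $T$. It is a local stabilizer for $\Sigma^q$, so $T^*_{\rm loc}\le T$. Given $R$ and $r$, Proposition A.1 provides a locally Lipschitz approximation, vanishing at the origin, under which the solutions from $\mathcal B_R\times\{0\}$ have $x(T)\in\mathcal B_r$. The inputs along these solutions form a continuous family $v(t,x_0)$ with $v(t,0)=0$. Thus $T_{\rm ol}\le T$. ∎

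**Corollary 3.8** (Separation principle). *In addition to the hypotheses of Theorem 3.7, let $f$ and $h$ be $C^2$, let $0\in\operatorname{int}U$, and let the linearization at the origin be controllable and observable. Then*

$$T_{\rm ol}\le T_{\rm opt}\le2T_{\rm ol}.$$

*If some autonomous state-feedback controller has UBST $T$, then every $T_c>2T$ is the least UBST of an autonomous output-feedback controller of order $2n+3$.*

*Proof.* Proposition B.1 gives $T_{\rm loc}(\Sigma^{2n+1})=0$, so the inequalities follow from Theorem 3.7. The same theorem with $y=x$ gives $T_{\rm ol}\le T$. Apply Lemma 3.6 and Theorem 3.3 to $\Sigma^{2n+1}$. ∎

## 4. Examples of plants with predefined least *UBST*

### 4.1. Examples without triangular structure

The next proposition adapts the saturation method of Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005), keeping track of continuity in the initial state.

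**Proposition 4.1.** *Let $\dot x=f_0(x)+Bu$, with $f_0$ polynomial, $f_0(0)=0$ and $U=\mathbb R^m$. Put $V_0=\operatorname{range}B$. Let $V_{i+1}$ be spanned by $V_i$ and by the constant vectors $c$ such that, for some $p\in V_i$ and some odd $k$,*

$$f_0(x+\lambda p)=\lambda^kc+\text{terms of lower degree in }\lambda .$$

*If some $V_i$ equals $\mathbb R^n$, then $T_{\rm ol}=0$. If the linearization is also controllable, every $T_c>0$ is the least UBST of an autonomous state-feedback controller of order $2n+2$.*

*Proof.* Call $c$ *fast* if, for all $R,r,\theta>0$, there is a piecewise continuous family of inputs $v(t,a)$, $|a|\le1$, with these properties: its duration is at most $\theta$; $v(t,0)=0$; and $v(\cdot,a)$ takes each $x_0\in\mathcal B_R$ to within $r$ of $x_0+ac$. Concatenation shows that the fast vectors form a subspace. Short pulses show that it contains $V_0$.

Let $p$ be fast, with $c$ and $k$ as in the statement. Translate by $\lambda a^{1/k}p$, wait for time $\lambda^{-k}$ with $u=0$, and translate back. During the wait, in the time scale $\lambda^kt$, the point $x-\lambda a^{1/k}p$ has velocity $ac+O(1/\lambda)$, uniformly on bounded sets. Choose $\lambda$ large, and then perform both translations accurately and quickly enough. This shows that $c$ is fast.

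Hence all vectors are fast. Successive translations by the negatives of the coordinates of $x_0$ give $T_{\rm ol}=0$. The last statement follows from Proposition B.1, Lemma 3.6 and Theorem 3.3. ∎

For instance, the proposition applies to

$$\dot x_i=x_{i+1}^3+p_i(x)\quad(i<n),\qquad\dot x_n=u+p_n(x),$$

where the $p_i$ are arbitrary polynomials of degree at most two in all the variables, vanishing at the origin, for which the linearization is controllable.

**Example 4.2.** Let $\dot x=Ax+Bu+\varphi(y)$ and $y=Cx$, with $U=\mathbb R^m$, $(A,B)$ controllable and $(C,A)$ observable. Let $\varphi$ be bounded and $C^2$, with $\varphi(0)=0$ and $\varphi'(0)=0$.

Observability gives Assumption 3.5, and Assumption 2.4 with $\rho=\|y\|+\|u\|+\|\varphi(y)\|$. A null control of the linear part with duration $\theta$, chosen linear in $x_0$, leaves an error $O(\theta)$. So $T_{\rm ol}=0$, and every $T_c>0$ is achieved by autonomous output feedback. No matching or minimum-phase condition is needed.

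### 4.2. Example in which the controller state is necessary

From now on, $\omega:\mathbb R\to[0,\infty)$ is smooth and positive exactly on $(0,\infty)$. The obstruction below resembles that of the circles of Artstein (1983), but it arises at infinity rather than at the origin.

**Proposition 4.3.** *Consider, with $y=x$ and $U=\mathbb R^3$, the plant*

$$\begin{aligned}\dot x_1&=x_1(1-x_1)u_1+\omega(1-x_2)u_2,\\ \dot x_2&=-x_2+(1-2x_1)x_2u_1+\omega(1-x_2)u_3.\end{aligned}$$

1. *$T_{\rm st}=T_{\rm loc}=0$, so an autonomous controller of order one achieves every $T_c>0$.*
2. *For every $T>0$, some continuous feedback $k(t,x)$ on $[0,T)\times\mathbb R^2$ makes the origin stable and brings every solution to zero before time $T$.*
3. *There are no $T>0$ and continuous feedback on $[0,T]\times\mathbb R^2$ such that all solutions, from all initial times, exist up to $T$ and those starting at time $0$ vanish at $T$. In particular, no autonomous or periodic controller of order zero gives fixed-time stability.*

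*Proof.* (1) The feedback $\kappa(x)=(0,-x/\|x\|^{1/2})$ shows that $T_{\rm loc}=0$. Under it, $\|x\|$ never increases. To steer a ball, first ignore the drift and use three feedbacks in turn.

- Under $u=(x_1,0,0)$ the system is forward complete, and $\{x_1<1\}$ and $\{x_1\ge1\}$ are invariant. On the latter set, $x_2$ decays exponentially. Wait until $|x_2|\le1/2$ on that part of the image of the ball.
- The feedback $u=(0,-x_1,0)$ then moves the whole image into $\{x_1<1\}$.
- Under $u=(-\|x\|^2,0,0)$, every compact subset of $\{x_1<1\}$ converges uniformly to the origin.

Multiply these feedbacks by $\Lambda$ and divide their durations by $\Lambda$. In the rescaled time the drift is $O(1/\Lambda)$, so $T_{\rm st}=0$.

(2) Let $R_1=1$. For $j\ge1$, Lemma 3.1 gives a law $k_j$ of duration $2^{-j}T$ for $\mathcal B_{R_j}$, with a bound $M_j\ge R_j$. Put $R_{j+1}=M_j+2$. Modify $k_j$ outside $\mathcal B_{M_j+1}$ by a convex interpolation, so that it equals $\kappa$ outside $\mathcal B_{R_{j+1}}$. Use these laws consecutively.

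A solution starting at $x_0$ has norm at most $\max\{\|x_0\|,R_{j+1}\}$ during the $j$th interval. It therefore starts some later interval inside the corresponding ball, and it vanishes at the end of that interval. Small initial states vanish within the current interval, because $k_j=\kappa$ near the origin. This gives stability.

(3) Suppose that such a feedback exists, and let $S=[0,1]\times\{1\}$. By Proposition A.1, there is $L>1$ such that $\|x\|<L$ along all solutions starting in $S$, at any time. Put $c=4(L+1)\exp(T)$, and consider the compact arc

$$\Gamma=\{x:\ x_2=c\,x_1(1-x_1),\ x_2\ge1\}.$$

By the same proposition, we may replace the feedback by a locally Lipschitz one for which the bound $L$ persists and the solutions starting in $\Gamma$ at time $0$ have $x_2(T)<1$.

For $p\in\Gamma$, let $t(p)$ be the first time at which $x_2=1$. Up to that time $\omega(1-x_2)=0$, and differentiation of $x_1(1-x_1)/x_2$ gives

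$$x_2=c\exp(-t)\,x_1(1-x_1)$$

for every input. So the solution meets $x_2=1$ in $S$. Until then, it can cross $x_1=1/2$ only at a height $x_2\ge L+1$. Call $p$ *left* or *right* according to whether $x_1(t(p))$ is less or greater than $1/2$. The endpoints of $\Gamma$ have different types.

Suppose that left points $p_i$ converge to a right point $p$. Along a subsequence, $t(p_i)\to t'$. At time $t'$ the solution from $p$ lies in $S$ with $x_1\le1/2$, so $t'>t(p)$. For large $i$, the solution from $p_i$ has $x_1>1/2$ at time $t(p)$. It must then cross $x_1=1/2$ between $t(p)$ and $t(p_i)$, at height at least $L+1$. In the limit, the solution from $p$ reaches that height after visiting $S$, which contradicts the bound $L$.

So the left points form a closed set, and by the same argument so do the right points. This contradicts the connectedness of $\Gamma$. ∎

### 4.3. Example in which the factor 2 is attained

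**Proposition 4.4.** *Consider, with $y=x$ and $U=\{u\in\mathbb R^4:u_4\le1\}$, the plant*

$$\begin{aligned}
\dot x_1&=\big[\omega(1-x_1^2)+\omega(x_3-2)\,\omega(\sin x_2)\,\omega(x_2-x_1^2)\big]u_1,\\
\dot x_2&=\omega(1-x_3)u_2,\\
\dot x_3&=\omega(1-x_3)u_3+u_4 .
\end{aligned}$$

*Then $T_{\rm loc}=0$, $T_{\rm st}=T_{\rm ol}=1$ and $T_{\rm opt}=2$.*

*Proof.* The linearization is controllable, so $T_{\rm loc}=0$ by Proposition B.1. High-gain feedback moves one coordinate arbitrarily fast, while the others rest, in each of these cases:

- $x_1$, where the bracket is positive;
- $x_2$, when $x_3<1$;
- $x_3$, towards any target $s<1$, using $u_3=\Lambda(s-x_3)^+$ and $u_4=-\Lambda(x_3-s)^+$.

Given $R$ and a small $\varepsilon>0$, choose $\ell>R^2+1$ with $\sin\ell=1$, and put $\chi=\operatorname{sat}(2|x_1|)$. Quickly bring $x_3$ near $0$, then $x_2$ near $\chi\ell$, and then $x_3$ near $\chi(1-\varepsilon)$. Apply $u_4=\chi$ for time $1+3\varepsilon$.

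The bracket is now positive for the current value of $x_1$ and for all values of smaller modulus. For $|x_1|\le1/2$ its first term is positive, and otherwise its second term is. Quickly bring $x_1$, $x_3$ and $x_2$ near zero, in that order. All these feedbacks vanish at the origin, so $T_{\rm ol}\le T_{\rm st}\le1$.

Suppose now that a controller has *UBST* $T<2$. Start it at $\zeta=0$, with $x(0)=(p,0,0)$ and $p\ge2$. Let $L$ be a strict bound for $|x_2|$ along the solutions with $p=2$, and choose $\bar p>2$ with $(\bar p-1)^2>L+\pi$. By Proposition A.1, a locally Lipschitz approximation keeps this bound and gives $|x_1(T)|<1$ for all $p\in[2,\bar p]$.

Each of these solutions has $\dot x_1\ne0$ at some time when $x_1>p-1$. At that time

$$x_3>2,\qquad\sin x_2>0,\qquad x_2>(p-1)^2.$$

A climb from $x_3\le1$ to $x_3\ge2$ takes time at least 1, so it happens only once. Moreover, $x_2$ is constant while $x_3\ge1$. Hence $x_2$ has a single value $\ell(p)$ at all times when $x_3>2$.

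By continuous dependence, $\ell(p)$ is continuous. Since $\sin\ell(p)>0$, it varies by less than $\pi$. This contradicts $\ell(2)<L$ and $\ell(\bar p)>L+\pi$. Thus $T_{\rm opt}\ge2$, and Theorem 3.7 gives $2\le T_{\rm opt}\le2T_{\rm ol}\le2T_{\rm st}\le2$. ∎

## 5. Conclusions and future work

For the plants considered here, global fixed-time stabilization separates into a local problem and a problem of steering bounded sets in bounded time. With state feedback and $T_{\rm loc}=0$, one controller state joins the two at the cost of at most doubling the steering time. Neither that state nor that cost can be avoided in general. In particular, a plant of this kind that meets every deadline with singular gains also meets every deadline with a continuous autonomous controller.

These are existence results, and the controller is only as explicit as the steering laws from which it is built. Useful estimates of its input amplitude and noise sensitivity remain to be found. We also leave open the optimal coefficient of $T_{\rm loc}$ and the treatment of disturbances that persist at the equilibrium.

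## Appendix A. Approximation of continuous feedbacks

**Proposition A.1.** *Consider a disturbance-free plant with a continuous, possibly dynamic and time-varying, feedback on $[0,T]$. Suppose that all solutions with initial time and state in a compact set $Q$ exist up to $T$. Then these solutions are uniformly bounded. Moreover, there are locally Lipschitz feedbacks with values in $U$ whose solutions from $Q$ exist up to $T$ and are as uniformly close as desired to solutions of the original closed loop from $Q$. If the original feedback vanishes at the origin, the approximations can be chosen to do so.*

*Proof.* Mollify the feedback, subtract its value at the origin if required, and project the input onto $U$. The resulting vector fields converge locally uniformly. By Kamke's theorem (Hartman, 1964, Chapter II, Theorem 3.2), solutions of converging continuous fields with converging initial data have a subsequence that converges to a maximal solution of the limit field, uniformly on compact subintervals of its domain. Each assertion follows by applying this to a sequence of supposed counterexamples. ∎

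## Appendix B. Local finite-time stabilizers

The following is a standard consequence of homogeneous approximation.

**Proposition B.1.** *Let the plant be disturbance-free, with $f$ and $h$ of class $C^2$, $0\in\operatorname{int}U$ and linearization $(A,B,C)$. If $(A,B)$ is controllable and $y=x$, then $T_{\rm loc}=0$. If $(A,B)$ is controllable and $(C,A)$ is observable, then $T_{\rm loc}(\Sigma^n)=0$.*

*Proof.* Put $(A,B)$ in Brunovský form, and apply Bhat and Bernstein (2005, Proposition 8.1) to each chain of integrators. For small $\mu>0$, this gives $\kappa$ such that $\dot x=Ax+B\kappa(x)$ is asymptotically stable and, in suitable linear coordinates, homogeneous of degree $-\mu$ with weights $1+O(\mu)$.

Dually, the observers of Perruquetti et al. (2008) give $L$ such that $\dot e=Ae+L(Ce)$ is asymptotically stable and homogeneous of degree $-\mu$. After rescaling, its weights can be taken to be $3/2+O(\mu)$. Both $\kappa$ and $L$ are sums of linear terms and signed powers with exponents $1-O(\mu)$.

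Near the origin, use $u=\kappa(\xi)$ and $\dot\xi=A\xi+Bu+L(C\xi-y)$. Let $e=\xi-x$, and let $\varrho$ be a homogeneous norm of $(x,e)$. By Taylor's formula and Hölder continuity, the closed loop differs from the product of the two homogeneous systems by

$$O(\varrho^{3/2-O(\mu)})\ \text{ in }\dot x,\qquad O(\varrho^{2-O(\mu)})\ \text{ in }\dot e .$$

For small $\mu$, these terms are of higher order than the nominal components.

By Rosier (1992), a continuous, homogeneous, asymptotically stable system has a homogeneous $C^1$ strict Lyapunov function. Let $V$ be one for the product system, of degree $k>\mu$. Along the closed loop it satisfies $\dot V\le-cV^{1-\mu/k}$ near the origin, for some $c>0$. The settling time therefore tends to zero with the initial state. For state feedback, omit the observer and take $e=0$. ∎
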